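\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\Q}{\mathrm Q}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ep}{\varepsilon}
\newcommand{\hf}{\hat f}
\newcommand{\defeq}{\triangleq}
\newcommand{\kl}[2]{\operatorname{D}(#1\,\|\,#2)}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Diffuse Models, the Information Bottleneck\\ and the All-or-Nothing Phenomenon}
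\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian inference of a signal in a finite set from i.i.d.\ samples, through an arbitrary channel whose densities are bounded in $L^3$ of a reference probability measure. We call the model \emph{diffuse} at scale $n$ if every $n$-dimensional projection of its family of densities has metric entropy $o(n)$. We prove that this geometric property is \emph{equivalent} to each of two statistical ones. The first is that, for every prior, the information in $O(n)$ samples is given up to $o(n)$ by an information bottleneck problem for a single sample. The second is that, for every prior and away from phase transitions, the Bayes predictor is asymptotically a function of the signal alone.

For diffuse models this gives a necessary and sufficient condition for prediction to be all-or-nothing at the counting threshold. For diffuse priors on the sphere, it lowers the overlap condition $r(t)\ge 2t/(1+t)$ of Niles-Weed and Zadik to $r(t)\ge t$, and extends it from Gaussian noise to all single-index channels with $L^3$ densities. Finally, we show that for uniformly random binary $k$-sparse signals in dimension $p$, with any $k=o(p)$, the all-or-nothing phenomenon holds in \emph{every} permutation-equivariant channel with $L^3$-bounded densities and non-vanishing information per sample.
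\end{abstract}

\section{Introduction}

How much of a hidden signal can be learned from a given amount of data? In dense high-dimensional models, the optimal error typically decays gradually over a whole range of sample sizes. Many sparse models behave differently: up to a critical amount of data no estimator beats a trivial guess, and just beyond it the signal is recovered almost perfectly. This \emph{all-or-nothing phenomenon} has been found in sparse linear regression \cite{RXZ19}, sparse matrix and tensor PCA \cite{BMR20,NZ20}, group testing \cite{TAS20,NZ21}, generalized linear models \cite{LBM20} and planted subgraph problems \cite{MNS23}.

Niles-Weed and Zadik \cite{NZ20} looked for a common explanation in the Gaussian additive model
\begin{equation}\label{eq:gam}
Y=\sqrt\lambda\,X+Z,
\end{equation}
where $X$ is uniform on $M$ unit vectors. Suppose that two independent draws of $X$ have inner product at least $t$ with probability at most $M^{-r(t)+o(1)}$. They proved that $r(t)\ge 2t/(1+t)$ forces an all-or-nothing transition at $\lambda=2\log M$, and deduced the transition for sparse tensor PCA. They asked whether some more general theory also covers regression, group testing and generalized linear models.

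Behind that question is a more basic one. What property of sparse models is responsible for their behavior, and what does it imply when the prior is arbitrary? We answer this for i.i.d.\ sampling under a third moment bound on the densities. The property makes no reference to coordinates or to the form of the noise.

\subsection{Contribution}

Let $Y^m=(Y_1,\dots,Y_m)$ be i.i.d.\ given $X$, with density $f_X$. For any randomized summary $W$ of the signal, the chain rule gives $I(X;Y^m)\le I(X;W)+m\,I(X;Y_1\mid W)$. Hence
\begin{equation}\label{eq:B}
I(X;Y^m)\ \le\ B(m)\defeq\inf_W\big\{I(X;W)+m\,I(X;Y_1\mid W)\big\}.
\end{equation}
The right side is the information bottleneck problem \cite{TPB99} for the pair $(X,Y_1)$. All of the following results assume that the densities $f_x$ are bounded in $L^3$.

\begin{itemize}
\item We determine when \eqref{eq:B} is an asymptotic equality. It is one, up to $o(n)$, for all priors and all $m=O(n)$ \emph{if and only if} no $n$-dimensional projection of $\{f_x\}$ contains exponentially many separated points. We call such models diffuse. Equivalently, away from phase transitions the Bayes predictor asymptotically does not depend on the noise (Theorem~\ref{thm:main}).
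\item In a diffuse model, prediction is all-or-nothing at $H(X)/I(X;Y_1)$ samples if and only if a strong data processing inequality holds for one sample (Corollary~\ref{cor:aon}).
\item Sparse vectors are diffuse at scales much larger than their sparsity, and tensor products preserve diffuseness. For uniform priors on diffuse subsets of the sphere, $r(t)\ge t$ implies the all-or-nothing phenomenon in every fixed single-index channel, including \eqref{eq:gam} (Theorem~\ref{thm:index}).
\item For uniform binary $k$-sparse signals with $k=o(p)$, every permutation-equivariant channel with $I(X;Y_1)$ bounded away from zero is all-or-nothing at $\log\binom pk/I(X;Y_1)$ samples (Theorem~\ref{thm:sparse}). This one statement covers sparse tensor PCA, noisy and noiseless group testing, generalized linear models with finitely many outputs, and linear regression at any fixed signal-to-noise ratio (SNR). The proof rests on a zero-one law and uses no second moment computation.
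\end{itemize}

The main theorem is proved in Sections~\ref{sec:main} and~\ref{sec:core}, and its applications in the appendix.

\subsection{Comparison with previous work}

\paragraph{\cite{NZ20} and \cite{NZ21}}
The criterion of \cite{NZ20} needs Gaussian noise but no diffuseness, so it is not contained in ours. The sequel \cite{NZ21} treats noiseless discrete channels, and shows by an area argument that a strong form of ``all'' implies ``nothing.'' We use the same area argument in Lemma~\ref{lem:area}. That paper proves the phenomenon for Bernoulli group testing when a test is negative with probability $q\le1/2$, and leaves $q>1/2$ open. Theorem~\ref{thm:sparse} covers every fixed $q\in(0,1)$.

\paragraph{\cite{RXZ19}, \cite{BMR20}, \cite{LBM20} and \cite{SC17}}
The limiting mutual information is computed in \cite{BMR20,LBM20} for i.i.d.\ priors, with $k$ at least a large power of $p$. For regression, \cite{RXZ19} assumes $k\le p^{1/2-\ep}$ and a large SNR. It also allows the SNR to diverge, which our moment assumption excludes. Scarlett and Cevher \cite{SC17} give recovery thresholds for general channels with i.i.d.\ designs, and in several of our examples the ``all'' half is known from such work.

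\paragraph{\cite{MNS23}, \cite{LPRZ25} and \cite{HL26}}
These works concern hidden subgraphs. Lee, Pernice, Rajaraman and Zadik \cite{LPRZ25} find the whole error curve for weakly dense planted subgraphs, and show that the subgraph is revealed in deterministic layers. Their observation model lies outside our framework, but Theorem~\ref{thm:main}(c) is an abstract counterpart of that picture. Hou and Liu \cite{HL26} prove the phenomenon for sparse graph families with Gaussian weights under a condition of the type $r(t)\ge t$. Theorem~\ref{thm:index} gives the mean squared error form of this statement for all diffuse supports and all single-index channels.

\paragraph{\cite{JZV22}}
Jeon, Zhu and Van Roy bound $I(X;Y^m)$ from above and below by the rate-distortion function underlying \eqref{eq:B}, in the tradition of \cite{HO97,YB99}. Their two bounds can differ by a constant factor. Rate-distortion functions likewise describe Gaussian widths up to constants \cite{Liu25,Zad26}. A sharp threshold cannot be located at that precision. What is new here is the matching lower bound, together with the exact class of models in which it holds.

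\medskip
Our proof borrows the idea of pinning lemmas \cite{Mon08,RT12}, Marton's coupling \cite{Mar86} and the H\'ajek projection. The principle that symmetry and an area theorem together locate a threshold comes from coding theory \cite{KKM17}.

\section{Main Results}

\subsection{General framework: i.i.d.\ sampling from an arbitrary channel}

All objects depend on an index $N\to\infty$, which we usually suppress. Let $\cX$ be a finite set and $(\cY,\Q)$ a standard Borel probability space. For $x\in\cX$, let $f_x$ be a probability density with respect to $\Q$. The signal $X$ is drawn from an arbitrary prior on $\cX$. Given $X$, the samples $Y_1,Y_2,\dots$ are i.i.d.\ with density $f_X$. A random design, if there is one, is part of the sample.

\begin{assumption}\label{ass}
There is a constant $L$, independent of $N$, with $\|f_x\|_{L^3(\Q)}\le L$ for all $x\in\cX$.
\end{assumption}

We take $L\ge3$ without loss of generality. The assumption holds, for instance, whenever a sample consists of a design independent of $X$ and a response from an alphabet of bounded size. We write $\|\cdot\|$ for the norm of $L^2(\Q)$ or of any other Hilbert space, and $\Pi_V$ for the orthogonal projection onto $V$.

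For a random element $W$ defined jointly with $X$, the Bayes predictor of a new sample and its excess logarithmic loss are
\[
\hf_W\defeq\E[f_X\mid W],\qquad \ell(W)\defeq\E\,\kl{f_X}{\hf_W}.
\]
Thus $\ell(W)=I(X;Y\mid W)$ for a sample $Y$ that is independent of $W$ given $X$. We abbreviate $\hf_m=\hf_{Y^m}$, $\ell_m=\ell(Y^m)$ and $I_m=I(X;Y^m)$. The learning curve $\ell_m$ is non-increasing, $\ell_0=I(X;Y_1)$, and $I_m=\sum_{j<m}\ell_j$. By Jensen's inequality, $0\le\ell(W)\le C_0\defeq 2\log L$. In \eqref{eq:B}, the infimum is over all $W$ that are independent of the samples given $X$.

Fix a scale $n=n_N\to\infty$. We omit the rounding of sample sizes and dimensions to integers. Let $\mathcal N(S,\eta)$ be the number of balls of radius $\eta$ needed to cover $S$.

\begin{definition}
A uniformly bounded sequence of subsets $S$ of Hilbert spaces is \emph{diffuse at scale $n$} if, for every fixed $\eta>0$,
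\[
\sup_{\dim V\le n}\log\mathcal N(\Pi_VS,\eta)=o(n).
\]
\end{definition}

Splitting a subspace into boundedly many orthogonal pieces shows that $n$ matters only up to constant factors. The cube $\{\pm n^{-1/2}\}^n$ is not diffuse at scale $n$. An orthonormal set of any size is diffuse, as the next proposition shows.

\begin{proposition}\label{prop:examples}
Consider finite subsets of Euclidean unit balls of arbitrary dimension.
\begin{enumerate}[(i)]
\item If $k=o(n)$, every set of $k$-sparse vectors is diffuse at scale $n$.
\item If $S$ and $S'$ are diffuse at scale $n$, so is $\{x\otimes x':x\in S,\,x'\in S'\}$.
\item Let $S$ be diffuse at scale $n$, and let $\xi(t)=\sum_{j\ge0}c_jt^j$ be fixed, with $c_j\ge0$ and $\xi(1)<\infty$. Then any family $\{f_x\}_{x\in S}$ with $\langle f_x,f_{x'}\rangle=\xi(\langle x,x'\rangle)$ is diffuse at scale $n$.
\end{enumerate}
\end{proposition}

We also need a name for the sample sizes at which the learning curve does not jump.

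\begin{definition}
Given a sequence of priors, a sample size $m=\Theta(n)$ is \emph{regular} if $\ell_{m-b}-\ell_{m+b}\to0$ for every sequence $b=o(n)$.
\end{definition}

If $m$ is regular, so is $m+o(n)$. Apply Helly's selection theorem to the monotone functions $\beta\mapsto\ell_{\beta n}$. It shows that every subsequence has a further subsequence along which $\beta n$ is regular for all but countably many $\beta>0$.

\subsection{Main results: the bottleneck formula and the all-or-nothing criterion}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{enumerate}[(a)]
\item The set $\{f_x:x\in\cX\}\subset L^2(\Q)$ is diffuse at scale $n$.
\item For every sequence of priors and every $m=O(n)$,
\[
I(X;Y^m)=\inf_W\big\{I(X;W)+m\,I(X;Y_1\mid W)\big\}-o(n).
\]
\item For every sequence of priors, along any subsequence on which $m$ is regular,
\[
\E\big\|\hf_m-\E[\hf_m\mid X]\big\|^2\to0 .
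\]
\end{enumerate}
\end{theorem}

Since $I_m$ is concave in $m$, statement (b) determines the learning curve. If $B(\beta n)/n$ converges to a function $\Phi(\beta)$, then $\ell_{\beta n}\to\Phi'(\beta)$ wherever the derivative exists.

Statement (c) says that two statisticians with independent data sets of the same size make the same prediction, even when that prediction is far from the truth. The sample size decides which part of the signal is learned, and the noise plays no role. The all-or-nothing phenomenon is the case in which no proper part of the signal is cheaper to learn than the whole.

To state this, let $n^*\defeq H(X)/I(X;Y_1)$ be the counting threshold. We say that \emph{prediction is all-or-nothing} if $\ell_{\beta n^*}/\ell_0$ tends to $1$ for each $\beta<1$ and to $0$ for each $\beta>1$.

\begin{corollary}\label{cor:aon}
Suppose that Assumption~\ref{ass} holds, that $I(X;Y_1)$ is bounded away from zero, and that $\{f_x\}$ is diffuse at scale $H(X)\to\infty$. Then prediction is all-or-nothing if and only if
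\[
\sup_W\left\{\frac{I(W;Y_1)}{I(X;Y_1)}-\frac{I(W;X)}{H(X)}\right\}\to0,
\]
where the supremum is over Markov chains $W-X-Y_1$.
\end{corollary}

\subsection{Application: single-index channels}

Let $\gamma_p$ be the standard Gaussian measure on $\RR^p$. Fix a standard Borel probability space $(\mathcal O,\nu)$ and a probability density $g\in L^3(\gamma_1\otimes\nu)$, neither depending on $N$. For unit vectors $x\in\RR^p$, the associated \emph{single-index channel} is
\[
f_x(a,o)=g(\langle a,x\rangle,o),\qquad \Q=\gamma_p\otimes\nu .
\]
Let $g_j(o)$ be the coefficients of $g(\cdot,o)$ in the orthonormal Hermite basis. Put $c_j=\|g_j\|^2$ and $\kappa=\int g\log(g/g_0)\dd\gamma_1\dd\nu$, and assume that $\kappa>0$.

The choice $g(z)=e^{z-1/2}$ gives the samples $X+Z_i$. Here $\kappa=1/2$, and $m$ samples are equivalent to \eqref{eq:gam} with $\lambda=m$. Other examples are symmetric two-component Gaussian mixtures and generalized linear models with Gaussian design and finitely many outputs. Linear regression and phase retrieval with Gaussian noise of fixed variance also qualify, with $\nu$ the Cauchy law.

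For a unit vector $\psi(X)$, we say that \emph{estimation of $\psi(X)$ is all-or-nothing at $m_c$} if $\E\|\psi(X)-\E[\psi(X)\mid Y^{\beta m_c}]\|^2$ tends to $1$ for each $\beta<1$ and to $0$ for each $\beta>1$.

\begin{theorem}\label{thm:index}
Let $\cX$ be a finite subset of the unit sphere that is diffuse at scale $n$, and fix a single-index channel as above.
\begin{enumerate}[(i)]
\item Statements (a)--(c) of Theorem~\ref{thm:main} hold. In the model \eqref{eq:gam}, for every prior on $\cX$ and every $\lambda=O(n)$,
\[
I(X;\sqrt\lambda X+Z)=\inf_W\Big\{I(X;W)+\frac\lambda2\,\E\|X-\E[X\mid W]\|^2\Big\}+o(n).
\]
\item Suppose that $X$ is uniform on $\cX$, that $n=\log|\cX|$, and that an independent copy $X'$ satisfies
\begin{equation}\label{eq:overlap}
\limsup_{N\to\infty}\frac1n\log\mathbb P[\langle X,X'\rangle\ge t]\le-t\qquad\text{for all }t\in[0,1].
\end{equation}
Then for every $j\ge1$ with $c_j>0$, estimation of $X^{\otimes j}$ is all-or-nothing at $\log|\cX|/\kappa$.
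\end{enumerate}
\end{theorem}

The line $r(t)=t$ in \eqref{eq:overlap} cannot be lowered. Given $0<r_0<t_0<1$, take the $M$ vectors $\sqrt{t_0}\,e_u+\sqrt{1-t_0}\,e_{u,v}$ with $u\le M^{r_0}$ and $v\le M^{1-r_0}$, where all the $e$'s are orthonormal. They are $2$-sparse, hence diffuse, and their overlap rate is $r_0$ on $(0,t_0]$ and $1$ on $(t_0,1]$. Yet in \eqref{eq:gam} the index $u$ is recovered as soon as $\lambda\ge(2+\ep)(r_0/t_0)\log M$.

\subsection{Application: sparse signals in symmetric channels}

Now let $\cX=\{\mathbf 1_A/\sqrt k:A\subset[p],\,|A|=k\}$. A channel is \emph{equivariant} if, for each permutation $\sigma$ of $[p]$, there is a measurable $\Q$-preserving bijection $T_\sigma$ of $\cY$ such that $f_{\sigma x}\circ T_\sigma=f_x$ for all $x$. Apart from this, the channel may depend on $p$ and $k$ in any way.

\begin{theorem}\label{thm:sparse}
Let $X$ be uniform on $\cX$, with $1\le k=o(p)$. Consider any equivariant channel that satisfies Assumption~\ref{ass} and has $I(X;Y_1)$ bounded away from zero. Then prediction is all-or-nothing, and estimation of $X$ is all-or-nothing at
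\[
n^*=\frac{\log\binom pk}{I(X;Y_1)} .
\]
\end{theorem}

The theorem applies to the samples $X^{\otimes d}+Z_i$ for any $d\ge1$, and to all single-index channels. It also applies to group testing with i.i.d.\ permutation-invariant pools and any noisy response, in a bounded alphabet, to the number of infected members of a pool, provided that $I(X;Y_1)$ does not vanish. Assumption~\ref{ass} cannot simply be dropped. If each sample is a uniform element of $A$ and $k\to\infty$, the error after $\beta k$ samples tends to $e^{-\beta}$.

The mechanism is simple. Sparsity makes the posterior mean close to a function of $X$, and symmetry forces that function to be close to $qX$ for a number $q$. The expected squared norm of a posterior mean equals its expected inner product with the signal, so $q^2=q$ in the limit.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

For random vectors, we write $F\approx G$ if $\E\|F-G\|^2\to0$, and $\Var(F\mid\cG)=\E[\|F-\E[F\mid\cG]\|^2\mid\cG]$. Since $\cX$ is finite, all predictors lie in a finite-dimensional space, where eigenspaces and nets can be chosen measurably. We repeatedly use the following fact, proved in Lemma~\ref{lem:loss}:
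\begin{equation}\label{eq:equiv}
\ell(W)-\ell(W,W')\to0\quad\Longleftrightarrow\quad \hf_{W,W'}\approx\hf_W .
\end{equation}
If $W$ is independent of the samples given $X$, expanding $I(X;W,Y^m)$ in two ways gives
\begin{equation}\label{eq:gap}
I(X;W)+m\,\ell(W)-I_m=I(X;W\mid Y^m)+\sum_{j<m}\big[\ell(W)-\ell(W,Y^j)\big].
\end{equation}
The summands on the right are nonnegative and non-decreasing in $j$.

At a regular sample size, a small amount of side information does not move the predictor. The side information may depend on the data.

\begin{lemma}\label{lem:pin}
Let $m$ be regular, and let $W$ be defined jointly with $(X,Y^m)$ and satisfy $I(X;W\mid Y^m)=o(n)$. Then $\hf_{Y^m,W}\approx\hf_m$.
\end{lemma}

\begin{proof}
Choose $b=o(n)$ with $I(X;W\mid Y^m)=o(b)$. Let $\tilde Y^b$ be $b$ new samples, independent of $(Y^m,W)$ given $X$. Then
\[
b\,\ell_{m+b}\le I(X;\tilde Y^b\mid Y^m)\le I(X;W\mid Y^m)+I(X;\tilde Y^b\mid Y^m,W)\le o(b)+b\,\ell(Y^m,W).
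\]
So $\ell_m-\ell(Y^m,W)\le\ell_m-\ell_{m+b}+o(1)\to0$, and \eqref{eq:equiv} applies.
\end{proof}

The next proposition shows that (b) and (c) are equivalent prior by prior.

\begin{proposition}\label{prop:single}
Fix a sequence of priors and a regular $m$. Then $I_m=B(m)-o(n)$ if and only if $\hf_m\approx\E[\hf_m\mid X]$.
\end{proposition}

\begin{proof}
Write $\bar f=\E[\hf_m\mid X]$ and suppose that $\hf_m\approx\bar f$. Let $K\to\infty$ so slowly that $K\,\E\|\hf_m-\bar f\|^2\to0$. Set $W=\sqrt{Kn}\,\bar f+Z$, where $Z$ is an independent standard Gaussian vector in the span of the $f_x$. Comparing the law of $W$ given $(X,Y^m)$ with the Gaussian centered at $\sqrt{Kn}\,\hf_m$, we get
\[
I(X;W\mid Y^m)\le\tfrac12Kn\,\E\|\bar f-\hf_m\|^2=o(n).
\]
In particular $I(X;W)\le I_m+o(n)=O(n)$. By the I-MMSE relation \cite{GSV05}, the information in a Gaussian channel is half the integral over the SNR of the minimum mean squared error, which is non-increasing. Hence
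\[
\tfrac12Kn\,\E\Var(\bar f\mid W)\le I(X;W)=O(n),
\]
and so $\bar f\approx\E[\bar f\mid W]$. With Lemma~\ref{lem:pin}, this gives $\hf_{Y^m,W}\approx\hf_m\approx\bar f\approx\E[\bar f\mid W]$. The best approximation of $\hf_{Y^m,W}$ by a function of $W$ is $\hf_W$, so $\hf_{Y^m,W}\approx\hf_W$. By \eqref{eq:equiv}, $\ell(W)-\ell(W,Y^m)\to0$. The right side of \eqref{eq:gap} is therefore $o(n)$.

Conversely, suppose that some $W$ makes \eqref{eq:gap} equal to $o(n)$. Since the summands are monotone, there is $b=o(n)$ with $\ell(W)-\ell(W,Y^{m-b})\to0$. Also $I(X;W\mid Y^{m-b})\le I(X;W\mid Y^m)+C_0b=o(n)$. Using in turn \eqref{eq:equiv}, Lemma~\ref{lem:pin} and regularity,
\[
\hf_W\approx\hf_{W,Y^{m-b}}\approx\hf_{m-b}\approx\hf_m .
\]
The two ends are independent given $X$. Hence $\E\Var(\hf_m\mid X)\le\E\|\hf_m-\hf_W\|^2\to0$.
\end{proof}

The main step is the following proposition, which we prove in Section~\ref{sec:core}. The linear map in its statement is needed only for Theorem~\ref{thm:sparse}.

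\begin{proposition}\label{prop:core}
Suppose that Assumption~\ref{ass} holds and that $f_x\ge\ep$ for all $x$, for a fixed $\ep>0$. Let $T$ be a linear map of norm at most $1$ from $L^2(\Q)$ to a Hilbert space, such that $\{Tf_x\}$ is diffuse at scale $n$. Then for every sequence of priors and every regular $m$, we have $T\hf_m\approx\E[T\hf_m\mid X]$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(b) $\Leftrightarrow$ (c).} Proposition~\ref{prop:single} shows that (b) implies (c). Assume (c). Every subsequence then has a further subsequence along which $I_{\beta n}=B(\beta n)-o(n)$ for a dense set of $\beta>0$. Both $I_m$ and $B(m)$ are $C_0$-Lipschitz in $m$, so (b) follows.

\emph{(a) $\Rightarrow$ (b).} Fix $\ep\in(0,1)$ and let $f_x^\ep=(1-\ep)f_x+\ep$. This family is diffuse and satisfies Assumption~\ref{ass}. By Proposition~\ref{prop:core} with $T$ the identity, it satisfies (c), and hence (b). Data processing gives $I_m^\ep\le I_m$, and Lemma~\ref{lem:loss} gives $|\ell^\ep(W)-\ell(W)|\le C\sqrt\ep$ for all $W$, with $C=C(L)$. Therefore
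\[
I_m\le B(m)\le B^\ep(m)+Cm\sqrt\ep\le I_m+o(n)+Cm\sqrt\ep .
\]
Since $\ep$ is arbitrary, (b) holds.

\emph{(b) $\Rightarrow$ (a).} Suppose that (a) fails. Then there are $c,\eta>0$ and, along a subsequence, subspaces $V$ with $\dim V\le n$ and sets of at least $e^{cn}$ signals whose projections $\Pi_Vf_x$ are $\eta$-separated. Let $X$ be uniform on such a set, and put $m=cn/(4C_0)$. By (b), some $W$ makes \eqref{eq:gap} equal to $o(n)$.

Then $I(X;W)\le I_m+o(n)\le cn/4+o(n)$. By Fano's inequality, for large $N$ every guess of $X$ from $W$ is wrong with probability at least $1/2$. Apply this to the signal whose projection is nearest to $\Pi_V\hf_W$. We obtain
\begin{equation}\label{eq:fano}
\E\langle f_X-\hf_W,\Pi_Vf_X\rangle=\E\|\Pi_V(f_X-\hf_W)\|^2\ge\eta^2/8 .
\end{equation}
On the other hand, for $j=m/2$, \eqref{eq:gap} and \eqref{eq:equiv} give $\hf_{W,Y^j}\approx\hf_W$. We show that a linear estimator contradicts this.

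Let $(v_a)$ be an orthonormal basis of $V$, and set $\zeta(y)=\sum_av_a(y)v_a\in V$. For a constant $R$, let $\Omega=\{y:\|\zeta(y)\|^2\le Rn\}$. Markov's inequality gives $\Q(\Omega^c)\le1/R$, and H\"older's inequality then gives $\|f_x\mathbf 1_{\Omega^c}\|\le LR^{-1/6}$. Define
\[
S=\frac1j\sum_{i\le j}\zeta(Y_i)\mathbf 1_\Omega(Y_i).
\]
Then $\E[S\mid X,W]=\Pi_V(f_X\mathbf 1_\Omega)$ and $\E\|S\|^2\le L^2+Rn/j=O(1)$. By \eqref{eq:fano},
\[
\eta^2/8-L^2R^{-1/6}\le\E\langle f_X-\hf_W,S\rangle=\E\langle\hf_{W,Y^j}-\hf_W,S\rangle\to0 .
\]
This is false for large $R$.
\end{proof}

\section{Proof of Proposition~\ref{prop:core}: A resampling method}\label{sec:core}

Write $\phi_x=Tf_x$, $\hat\phi_j=T\hf_j$ and $\cG_j=\sigma(X,Y^j)$. We bound the influence of a single sample on $\hat\phi_m$. By Bayes' rule this influence is controlled by the posterior covariance. Diffuseness will make it negligible outside $o(n)$ directions, and a resampling argument will handle those directions.

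\begin{lemma}\label{lem:flat}
For regular $m$, the sum of the $n$ largest eigenvalues of $\Cov(\phi_X\mid Y^m)$ tends to zero in expectation.
\end{lemma}

\begin{proof}
Let $V=V(Y^m)$ be spanned by the corresponding eigenvectors, so that the expectation is $\E\|\Pi_V(\phi_X-\hat\phi_m)\|^2$. Fix $\eta>0$. Take a minimal cover of $\{\Pi_V\phi_x\}$ by balls of radius $\eta$, and let $U$ be the index of a ball containing $\Pi_V\phi_X$. Diffuseness gives $H(U\mid Y^m)=o(n)$. Hence $\E[\phi_X\mid Y^m,U]\approx\hat\phi_m$ by Lemma~\ref{lem:pin}, and
\[
\E\|\Pi_V(\phi_X-\hat\phi_m)\|^2=\E\Var(\Pi_V\phi_X\mid Y^m,U)+o(1)\le\eta^2+o(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:few}
Let $m$ be regular and $j<m$. Let $V$ be a $\cG_j$-measurable subspace of dimension at most $d=o(n)$. Then $\E\Var(\Pi_V\hat\phi_m\mid\cG_j)\to0$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. Take a $\cG_j$-measurable $\eta$-net of the ball of radius $L$ in $V$, with at most $(3L/\eta)^d$ points. Let $u$ be the net point nearest to $\Pi_V\hat\phi_m$, and let $U$ be its index. Write $Y=Y^m$. Following Marton \cite{Mar86}, we change a few samples so that the data become independent of $U$ given $\cG_j$.

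For $j<i\le m$, let $\rho_if_X$ be the density of $Y_i$ given $(X,U,Y^{i-1})$. Its total variation distance from $f_X$ is $\theta_i=\int(1-\rho_i)_+f_X\dd\Q$. By the chain rule,
\[
\sum_{i>j}\E\,\kl{\rho_if_X}{f_X}=I(U;Y\mid\cG_j)\le d\log(3L/\eta)=o(n).
\]
Pinsker's inequality therefore gives $\theta\defeq m^{-1}\sum_{i>j}\E\theta_i\to0$.

Set $Y_i'=Y_i$ for $i\le j$. Given $(X,Y)$, do the following independently for each $i>j$. With probability $\min\{1,1/\rho_i(Y_i)\}$, put $Y_i'=Y_i$ and $J_i=0$. Otherwise put $J_i=1$ and draw $Y'_i$ from the density $r_i=(1-\rho_i)_+f_X/\theta_i$.

Condition on $X$, $U$ and the first $i-1$ entries of $Y$ and $Y'$. Then $J_i=1$ with probability $\theta_i$, and $Y_i'$ has density $\min\{\rho_i,1\}f_X+(1-\rho_i)_+f_X=f_X$. So $(X,Y')$ has the same law as $(X,Y)$, and $Y'$ is independent of $U$ given $\cG_j$.

The new data carry little new information. Given $(X,Y,J)$, the redrawn samples are independent, and Jensen's inequality gives $\kl{r_i}{1}\le\log\|r_i\|^2\le2\log(L/\theta_i)$. Let $h_2$ be the binary entropy function. By concavity,
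\[
I(X;Y'\mid Y)\le H(J)+\sum_{i>j}\E\Big[2\theta_i\log\frac L{\theta_i}\Big]\le m\,h_2(\theta)+2m\theta\log\frac L\theta=o(n).
\]
Lemma~\ref{lem:pin} gives $\hf_{Y,Y'}\approx\hf_Y$. Since $\E\|\hf_{Y'}\|^2=\E\|\hf_Y\|^2$, the Pythagorean theorem gives $\hf_{Y,Y'}\approx\hf_{Y'}$ as well. Thus $\hat\phi'\defeq T\hf_{Y'}$ satisfies $\hat\phi'\approx\hat\phi_m$.

Given $\cG_j$, the vector $\hat\phi'$ has the same law as $\hat\phi_m$ and is independent of $u$. Hence
\[
\E\Var(\Pi_V\hat\phi_m\mid\cG_j)=\E\Var(\Pi_V\hat\phi'\mid\cG_j)\le\E\|\Pi_V\hat\phi'-u\|^2\le\eta^2+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Let $\Delta_i=\E[\hat\phi_m\mid\cG_{i+1}]-\E[\hat\phi_m\mid\cG_i]$ and $v_i=\E\|\Delta_i\|^2$. The vector $\hat\phi_m$ is a symmetric function of the samples. Averaging $\Delta_{i+1}$ over $Y_{i+1}$ therefore gives a copy of $\Delta_i$, so $v_i\le v_{i+1}$. Consequently, for every $j<m$,
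\begin{equation}\label{eq:doob}
\E\Var(\hat\phi_m\mid X)=\sum_{i<j}v_i+\E\Var(\hat\phi_m\mid\cG_j)\le m\,v_j+\E\|\hat\phi_m-\hat\phi_j\|^2 .
\end{equation}
It suffices to prove that $m\,v_j\to0$ for $j=(1-\delta)m$ and every fixed $\delta\in(0,1)$. The same then holds for some $\delta=\delta_N\to0$, and for that choice the last term of \eqref{eq:doob} vanishes by regularity and \eqref{eq:equiv}.

Fix such a $j$ and write $\cG=\cG_j$. Let $\pi$ be the posterior given $Y^{m-1}$. Bayes' rule reads
\[
\hat\phi_m=\hat\phi_{m-1}+K(Y_m),\qquad K(y)\defeq\sum_x\pi(x)\,(\phi_x-\hat\phi_{m-1})\,\frac{f_x(y)}{\hf_{m-1}(y)} .
\]
Put $A(y)=\E[K(y)\mid\cG]$ and $A^\circ(y)=A(y)-\int Af_X\dd\Q$. By symmetry,
\begin{equation}\label{eq:hajek}
\E[\hat\phi_m\mid\cG,Y_i]-\E[\hat\phi_m\mid\cG]=A^\circ(Y_i)\qquad\text{for all }j<i\le m .
\end{equation}
In particular $v_j=\E\|A^\circ(Y_m)\|^2$.

Regard $K$ as the operator $w\mapsto\int Kwf_X\dd\Q$ on $L^2(f_X\Q)$, and likewise $A$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $A$. Let $\tau_r\le L^2$ be the sum of the $r$ largest eigenvalues of $\Cov(\phi_X\mid Y^{m-1})$. By H\"older's inequality, each function $f_x/\hf_{m-1}$ has norm at most $C_1\defeq L^{3/2}/\ep$ in $L^2(f_X\Q)$. For orthonormal families $(e_i)_{i\le r}$ and $(w_i)_{i\le r}$, the Cauchy--Schwarz and Bessel inequalities give
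\[
\sum_{i\le r}\langle e_i,Kw_i\rangle=\sum_x\pi(x)\sum_{i\le r}\langle e_i,\phi_x-\hat\phi_{m-1}\rangle\Big\langle w_i,\frac{f_x}{\hf_{m-1}}\Big\rangle_{L^2(f_X\Q)}\le C_1\sqrt{\tau_r}.
\]
The singular vectors of $A$ are $\cG$-measurable. Inserting them and conditioning on $\cG$ yields
\[
s_1+\dots+s_r\le C_1\,\E[\sqrt{\tau_r}\mid\cG].
\]
It follows that $\sum_is_i\le C_1L$ almost surely. By Lemma~\ref{lem:flat} at the regular size $m-1$, it also follows that $\alpha\defeq\E[s_1+\dots+s_n]\to0$.

Choose an integer $d\ge1$ with $d=o(n)$ and $\alpha n/d\to0$. Let $V$ be spanned by the top $d$ left singular vectors of $A$. Outside $V$ we have
\[
\E\|\Pi_{V^\perp}A^\circ(Y_m)\|^2\le\E\sum_{i>d}s_i^2\le C_1L\,\E s_d\le\frac{C_1L\alpha}d=o(1/n).
\]
Inside $V$, we use that $Y_{j+1},\dots,Y_m$ are independent given $\cG$. By \eqref{eq:hajek}, the vectors $\Pi_VA^\circ(Y_i)$ are the projections of $\Pi_V\hat\phi_m$ onto $m-j$ mutually orthogonal spaces of conditionally centered random vectors. Bessel's inequality and Lemma~\ref{lem:few} give
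\[
(m-j)\,\E\|\Pi_VA^\circ(Y_m)\|^2\le\E\Var(\Pi_V\hat\phi_m\mid\cG)\to0 .
\]
Since $m-j=\delta m$, the last two displays prove that $m\,v_j\to0$.
\end{proof}

\section{Conclusion}

Under a third moment bound, one geometric property of a model decides whether its information curves are given by the information bottleneck, and whether its Bayes predictors are free of noise. In models with this property, an all-or-nothing transition at the counting threshold reduces to an inequality for one sample.

Two limitations remain. Assumption~\ref{ass} excludes samples that carry a diverging amount of information, as in regression with vanishing noise. The example after Theorem~\ref{thm:sparse} shows that some hypothesis must replace it, and we do not know the right one. Our argument also gives no rate for the $o(n)$ terms, so it says nothing about the width of the critical window.

\appendix

\section{Omitted proofs}

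In the appendices, $h(f)\defeq\int f\log f\dd\Q$, so that $\ell(W)=\E h(f_X)-\E h(\hf_W)$.

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Let $w(S)=\sup_{\dim V\le n}\E\max_{x\in S}\langle Z,\Pi_Vx\rangle$, with $Z$ standard Gaussian. Sudakov's inequality states that $\eta\sqrt{\log\mathcal N(\Pi_VS,\eta)}\le C\,\E\max_{x\in S}\langle Z,\Pi_Vx\rangle$ for a universal constant $C$. In the other direction, for $S$ in the unit ball and $\dim V\le n$, passing to a cover gives
\begin{equation}\label{eq:cover}
\E\max_{x\in S}\langle Z,\Pi_Vx\rangle\le\sqrt{2\log\mathcal N(\Pi_VS,\eta)}+\eta\sqrt n .
\end{equation}
So $S$ is diffuse if and only if $w(S)=o(\sqrt n)$.

(i) The coordinates of $\Pi_VZ$ have the form $\sigma_iG_i$, where each $G_i$ is standard Gaussian, $0\le\sigma_i\le1$ and $\sum_i\sigma_i^2\le n$. For every $k$-sparse $x$ in the unit ball and every $R>0$,
\[
\langle\Pi_VZ,x\rangle^2\le kR+\sum_i\sigma_i^2(G_i^2-R)_+ .
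\]
Hence $w(S)^2/n\le kR/n+\E(G_1^2-R)_+$. Let $N\to\infty$ and then $R\to\infty$.

(ii) Let $E$ be a subspace of the tensor product with $\dim E\le n$. Let $(x,x')$ be the random maximizer of $\langle\Pi_EZ,x\otimes x'\rangle$. Fix a constant $R$, and let $V$ and $V'$ be spanned by the top $Rn$ eigenvectors of $\E xx^\top$ and $\E x'x'^\top$. With $u=\Pi_{V^\perp}x$ and $u'=\Pi_{V'^\perp}x'$, we have
\[
x\otimes x'=\Pi_Vx\otimes\Pi_{V'}x'+u\otimes x'+\Pi_Vx\otimes u' .
\]
The first term lies in a deterministic set whose covering numbers are $e^{o(n)}$ at every fixed radius. By \eqref{eq:cover}, it contributes $o(\sqrt n)$.

For the second term, let $\Sigma$ be the second moment matrix of $u\otimes x'$. With tildes denoting independent copies,
\[
\|\Sigma\|_{\mathrm{HS}}^2=\E\langle u,\tilde u\rangle^2\langle x',\tilde x'\rangle^2\le\|\E uu^\top\|_{\mathrm{HS}}^2\le\frac1{Rn},
\]
because $\E uu^\top$ has trace at most $1$ and eigenvalues at most $1/(Rn)$. Therefore
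\[
\E\langle\Pi_EZ,u\otimes x'\rangle\le\sqrt{n\tr(\Pi_E\Sigma)}\le\sqrt{n^{3/2}\|\Sigma\|_{\mathrm{HS}}}\le R^{-1/4}\sqrt n .
\]
The third term obeys the same bound, and $R$ is arbitrary.

(iii) Sums of boundedly many diffuse sets are diffuse, because covering numbers multiply. Images of diffuse sets under uniformly bounded linear maps $T$ are diffuse, because $\Pi_VT=\Pi_VT\,\Pi_{T^*V}$. Now $\{f_x\}$ is a linear isometric image of $\{\bigoplus_j\sqrt{c_j}\,x^{\otimes j}\}$. By (ii), the truncation to $j\le J$ is diffuse for each fixed $J$. The remainder has norm at most $(\sum_{j>J}c_j)^{1/2}$, which is arbitrarily small.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:aon}]
Since $\ell(W)=\ell_0-I(W;Y_1)$, the supremum in the statement equals $1-B(n^*)/H(X)$. By Theorem~\ref{thm:main}, it tends to zero if and only if $I_{n^*}/H(X)\to1$. Now apply Lemma~\ref{lem:area}.
\end{proof}

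\begin{proof}[Proof of Theorem~\ref{thm:index}]
For $\|z\|\le1$, define $f_z(a,o)=\E\,g(\langle a,z\rangle+\sqrt{1-\|z\|^2}\,G,o)$, with $G$ standard Gaussian. At $z=0$ this is $g_0$. The Hermite expansion gives $\langle f_z,f_{z'}\rangle=\xi(\langle z,z'\rangle)$ for all $z,z'$ in the unit ball, where $\xi(t)=\sum_jc_jt^j$. By Proposition~\ref{prop:examples}(iii), Theorem~\ref{thm:main} applies.

Given any sequence $W$, let $W^+$ be the refinement from Lemma~\ref{lem:refine}. Put $z=\E[X\mid W^+]$ and $\Sigma=\Cov(X\mid W^+)$, and let $\tilde X$ be a conditionally independent copy of $X$ given $W^+$. Given $W^+$, both $\langle X,\tilde X\rangle$ and $\langle X,z\rangle$ have mean $\|z\|^2$. Their variances are $\|\Sigma\|_{\mathrm{HS}}^2+2z^\top\Sigma z$ and $z^\top\Sigma z$, which tend to zero in expectation. Since $\xi$ is continuous on $[-1,1]$,
\[
\E\|\hf_{W^+}-f_z\|^2=\E\big[\xi(\langle X,\tilde X\rangle)-2\xi(\langle X,z\rangle)+\xi(\|z\|^2)\big]\to0 .
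\]
Lemma~\ref{lem:loss} then gives
\begin{equation}\label{eq:soft}
\E h(\hf_{W^+})=\E h(f_z)+o(1).
\end{equation}

(i) For $g(z)=e^{z-1/2}$ we have $h(f_z)=\|z\|^2/2$. So \eqref{eq:soft} says that $\ell(W^+)=\frac12\E\Var(X\mid W^+)+o(1)$. Passing from $W$ to $W^+$ costs $o(n)$ in information, and increases neither $\ell$ nor the mean squared error. Hence the infimum in (i) equals $B(\lambda)+o(n)$.

(ii) Let $\rho=\langle X,X'\rangle$ be the overlap of two independent draws. Dividing $[0,1]$ into short intervals and applying \eqref{eq:overlap} to each gives $\log\E e^{n\rho}\le o(n)$. Data processing and the Donsker--Varadhan inequality now yield
\[
I(X;W)+o(n)\ge I(X;\tilde X)\ge n\,\E\langle X,\tilde X\rangle-\log\E e^{n\rho}\ge n\,\E\|z\|^2-o(n).
\]
The Gaussian noise operator with correlation $s$ multiplies the entropy of a nonnegative function by at most $s^2$. This is the logarithmic Sobolev inequality in semigroup form \cite[Chapter~5]{BGL14}. Applied to each $g(\cdot,o)$ with $s=\|z\|$, it gives $h(f_z)-h(g_0)\le\kappa\|z\|^2$. Jensen's inequality gives $h(\E f_X)\ge h(g_0)$. With \eqref{eq:soft}, we obtain
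\begin{equation}\label{eq:sdpi}
I(W;Y_1)\le\E h(\hf_{W^+})-h(\E f_X)\le\kappa\,\E\|z\|^2+o(1)\le\kappa\,\frac{I(X;W)}n+o(1).
\end{equation}

By \eqref{eq:overlap}, $\E\rho_+\to0$. Since $\E\rho=\|\E X\|^2\ge0$, also $\E|\rho|\to0$. Thus $\|\E f_X-g_0\|^2=\E\xi(\rho)-\xi(0)\to0$, and so $\ell_0\to\kappa$. Since \eqref{eq:sdpi} holds for every sequence $W$, Corollary~\ref{cor:aon} shows that prediction is all-or-nothing, with $n^*=(1+o(1))n/\kappa$.

Let $m=\beta n/\kappa$. By \eqref{eq:equiv}, $\hf_m\approx g_0$ if $\beta<1$, and $\hf_m\approx f_X$ if $\beta>1$. The claim follows from the identities
\[
\E\|\hf_m-g_0\|^2=\sum_{j\ge1}c_j\,\E\big\|\E[X^{\otimes j}\mid Y^m]\big\|^2,\qquad
\E\|f_X-\hf_m\|^2=\sum_{j\ge1}c_j\,\E\Var(X^{\otimes j}\mid Y^m).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Set $n=H(X)=\log\binom pk$. Then $n\ge k\log(p/k)$, so $k=o(n)$, and $\cX$ is diffuse at scale $n$. We identify a signal with its support $A$.

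\paragraph{Step 1: a zero-one law.}
For a small fixed $\ep>0$, consider the channel on $(\cY\times\RR^p,\Q\otimes\gamma_p)$ with densities
\[
F_x(y,a)=(1-2\ep)f_x(y)+\ep\,e^{\langle a,x\rangle-1/2}+\ep .
\]
We mark its quantities with a superscript $\ep$. This channel is equivariant, satisfies Assumption~\ref{ass}, and has $F_x\ge\ep$. The map $TF=\int aF\dd\Q\dd\gamma_p$ has norm at most $1$, and $TF_x=\ep x$.

Let $m$ be regular for this channel, and let $\hat X$ be the posterior mean of $X$ after $m$ samples. Proposition~\ref{prop:core} gives $\hat X\approx\E[\hat X\mid X]$. By equivariance,
\[
\E[\hat X\mid X]=qX+b\,\mathbf 1_{A^c}
\]
for constants $q,b\ge0$, and $q=\E\langle\hat X,X\rangle=\E\|\hat X\|^2$. The coordinates of $\hat X$ sum to $\sqrt k$, so $\|b\mathbf 1_{A^c}\|^2\le k/(p-k)\to0$. Comparing squared norms gives
\begin{equation}\label{eq:01}
q=q^2+o(1).
\end{equation}

\paragraph{Step 2: the information in each case.}
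Let $A'$ be a posterior sample, so that $\E|A\cap A'|=qk$.

Suppose that $q\to0$. By Lemma~\ref{lem:johnson}(i), $\E\|\hat F_m\|^2=\E\langle F_A,F_{A'}\rangle$ is within $o(1)$ of the inner product for disjoint supports. The same holds for $\|\E F_X\|^2$, because two independent supports share $k^2/p=o(k)$ elements on average. Hence $\hat F_m\approx\E F_X$. By \eqref{eq:equiv},
\[
n\ge I^\ep_m\ge m\,\ell_m^\ep=m\,\ell_0^\ep-o(n).
\]

Suppose instead that $q\to1$, and put $D=\E|A\setminus A'|=o(k)$. Given $A'$, we can describe $A$ by specifying $A\cap A'$ and then $A\setminus A'$. By concavity, $H(A\mid A')\le k\log2+D\log(ep/D)=o(n)$. So $I^\ep_m=n-o(n)$.

If $m\,\ell_0^\ep\ge(1+c)n$ for a fixed $c>0$, the first case cannot occur along any subsequence. By \eqref{eq:01}, we then have $I^\ep_m=n-o(n)$. Since $I_m^\ep$ is monotone in $m$, and regular sizes are dense along subsequences, this conclusion holds whether or not $m$ is regular.

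\paragraph{Step 3: removing the perturbation.}
A sample from $F_X$ can be generated from a sample $Y_i$ from $f_X$ and a label $\Lambda_i$ that selects one of the three mixture components. Revealing the labels and both sets of samples shows that
\[
I_m^\ep\le I_m+m\ep/2,\qquad I_m\le I_m^\ep+mH(\Lambda_1)+2\ep mC_0 .
\]
So $|I_m-I^\ep_m|\le m\,\omega(\ep)$, where $\omega(\ep)\to0$ as $\ep\to0$. In particular $|\ell_0-\ell_0^\ep|\le\omega(\ep)$.

Fix $\beta>1$. For small $\ep$, Step 2 applies to $m=\beta n^*$ and gives $I_{\beta n^*}\ge n-o(n)-\beta n^*\omega(\ep)$. Let $\ep\to0$ and then $\beta\to1$, using that $n^*=O(n)$ and that $I_m$ is $C_0$-Lipschitz. We find $I_{n^*}=n-o(n)$. By Lemma~\ref{lem:area}, prediction is all-or-nothing.

\paragraph{Step 4: estimation.}
Let $\beta>1$, and let $A'$ be a posterior sample after $m=\beta n^*$ samples. By Step 3 and \eqref{eq:equiv},
\[
\E\|f_A-f_{A'}\|^2=2\,\E\|f_X-\hf_m\|^2\to0 .
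\]
Since $\ell_0$ is bounded away from zero, \eqref{eq:equiv} shows that the diameter of $\{f_x\}$ is bounded away from zero too. Lemma~\ref{lem:johnson}(ii) now gives $|A\setminus A'|/k\to0$ in probability. The mean squared error equals $\E|A\setminus A'|/k$, so it tends to $0$.

Let $\beta<1$. Append to each sample an independent observation $sX+Z_i$, where $s>0$ is fixed. The new channel has densities $f_x(y)e^{s\langle a,x\rangle-s^2/2}$. It satisfies the hypotheses of the theorem, and its information per sample lies in $[\ell_0,\ell_0+s^2/2]$. For small $s$, the size $\beta n^*$ is therefore below its threshold by a constant factor. By Step 3 and \eqref{eq:equiv}, its Bayes predictor at that size is asymptotically equal to its prior mean. The map $T$ sends the new densities to $sx$, so the posterior mean $\hat X$ in the new channel satisfies $\hat X\approx\E X$. Since $\|\E X\|^2=k/p\to0$, the mean squared error tends to $1$ with the appended observations, and hence also without them.
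\end{proof}

\section{Additional lemmas}

\begin{lemma}\label{lem:loss}
If $f$ and $f'$ are densities with $L^3$ norm at most $L$, then
\[
|h(f)-h(f')|\le C(L)\,\|f-f'\|_{L^1}^{1/2}\qquad\text{and}\qquad\|f-f'\|^2\le C(L)\,\kl f{f'}^{1/4}.
\]
Consequently \eqref{eq:equiv} holds.
\end{lemma}

\begin{proof}
For $0\le a\le b$, the Cauchy--Schwarz inequality gives
\[
|b\log b-a\log a|\le\sqrt{b-a}\,\Big(\int_0^b(1+\log u)^2\dd u\Big)^{1/2}\le C\sqrt{b-a}\,(1+b).
\]
Integrating and applying Cauchy--Schwarz again proves the first bound. The second follows from $\|u\|_{L^2}\le\|u\|_{L^1}^{1/4}\|u\|_{L^3}^{3/4}$ and Pinsker's inequality. Finally,
\[
\ell(W)-\ell(W,W')=\E h(\hf_{W,W'})-\E h(\hf_W)=\E\,\kl{\hf_{W,W'}}{\hf_W},
\]
so the two bounds and Jensen's inequality give the two directions of \eqref{eq:equiv}.
\end{proof}

\begin{lemma}\label{lem:area}
Suppose that Assumption~\ref{ass} holds, that $H(X)\to\infty$ and that $\ell_0>0$. Then prediction is all-or-nothing if and only if $I_{n^*}/H(X)\to1$.
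\end{lemma}

\begin{proof}
We have
\[
\sum_{j<n^*}(\ell_0-\ell_j)=H(X)-I_{n^*}+O(1),\qquad\sum_{j\ge n^*}\ell_j\le H(X)-I_{n^*} .
\]
Divide both by $H(X)=n^*\ell_0$. If $I_{n^*}/H(X)\to1$, the two required limits follow from the monotonicity of $\ell_j$. Conversely, if $\ell_{\beta n^*}/\ell_0\to1$ for all $\beta<1$, then the first sum is $o(H(X))$.
\end{proof}

\begin{lemma}\label{lem:refine}
Suppose that $\|X\|\le1$. For every $W$ there is a refinement $W^+=(W,W')$ such that $I(X;W^+)\le I(X;W)+\sqrt n/2$ and $\E\|\Cov(X\mid W^+)\|_{\mathrm{HS}}^2\le n^{-1/2}$.
\end{lemma}

\begin{proof}
This is the argument of \cite{EM22}. Let $W_t=(W,\sqrt tX+Z)$. Then $I(X;W_t)\le I(X;W)+t/2$. We also have the standard identity $\frac{\mathrm d}{\mathrm dt}\E\Var(X\mid W_t)=-\E\|\Cov(X\mid W_t)\|_{\mathrm{HS}}^2$. Since $\E\Var(X\mid W_t)\in[0,1]$, some $t\in[0,\sqrt n]$ has the required property.
\end{proof}

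\begin{lemma}\label{lem:johnson}
Let $\{f_A\}$ be vectors of norm at most $L$, indexed by the $k$-subsets of $[p]$, such that $\langle f_A,f_{A'}\rangle=\Gamma(|A\cap A'|)$ for some function $\Gamma$. (The densities of an equivariant channel have this form.)
\begin{enumerate}[(i)]
\item If $r\ge1$ is an integer, $p\ge(2r+1)k$ and $i\le k/r$, then $|\Gamma(i)-\Gamma(0)|\le2L^2/\sqrt r$.
\item If $p\ge3k$ and $|A\setminus A'|\ge\delta k>0$, then the diameter of the family is at most $(2+1/\delta)\|f_A-f_{A'}\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $A$. Choose pairwise disjoint $k$-sets $A_1,\dots,A_r,A_1',\dots,A_r'$ with $|A\cap A_a|=i$ and $A\cap A'_a=\emptyset$. The vectors $f_{A_a}-f_{A_a'}$ are mutually orthogonal and have norm at most $2L$, so their average has norm at most $2L/\sqrt r$. Its inner product with $f_A$ is $\Gamma(i)-\Gamma(0)$.

(ii) Let $i=|A\setminus A'|$, and call the exchange of exactly $i$ elements a step. Each step moves the vector by $\|f_A-f_{A'}\|$. So it suffices to join any two $k$-sets $D$ and $D'$ by at most $2+1/\delta$ steps. At most $1/\delta$ steps bring $D$ to a set $D''$ with $|D''\setminus D'|<i$. Form a set from $k-i$ elements of $D'\cap D''$ and $i$ elements outside $D'\cup D''$. It is one step away from both $D''$ and $D'$.
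\end{proof}

\end{document}
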